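\documentclass[10pt]{amsart}
\usepackage{hyperref,enumerate,amssymb,mathtools,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\hT}{\widehat{\mathrm{T}}}

\begin{document}
\title[On the induced quantum Wasserstein distance]{On the Induced Quantum Wasserstein Distance:\\ Dynamical Formula, Approximation and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
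Let $C$ be a positive semidefinite cost matrix on $\C^n\otimes\C^n$ whose kernel is the symmetric subspace. Cole, Eckstein, Friedland and \.Zyczkowski obtained a distance $\cW_C$ on density matrices by summing the root of the quantum transport cost along chains of states and minimizing over all chains. They left open whether $\cW_C$ can be computed efficiently. We answer this question, with $C$ as part of the input.

For every such $C$ we show that the length metric $\cL_C$ of $\cW_C$ is given by a convex formula of Benamou--Brenier type, and that $\cW_C\le\cL_C\le\frac\pi2\cW_C$. For rational data, one semidefinite program gives $\cL_C$ with relative error $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. The distance $\cW_C$ itself can be computed with relative error $\varepsilon$ in time $f(\varepsilon)$ times a fixed polynomial in the input size. Unless $\mathrm P=\mathrm{NP}$, the function $f$ cannot be polynomial in $1/\varepsilon$, because computing $\cW_C$ is strongly NP-hard, already for diagonal states. For the antisymmetric projector we also find the transport cost of any two commuting states in closed form.
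\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{From transport costs to distances}
In the discrete transport problem one is given probability vectors $p,q\in\R^n$ and a metric $d_{ab}$ on $[n]=\{1,\ldots,n\}$. One minimizes $\sum d_{ab}^2x_{ab}$ over the set $\Gamma^{cl}(p,q)$ of nonnegative matrices with row sums $p$ and column sums $q$. The root of the minimum is the Wasserstein-2 distance. It satisfies the triangle inequality and is computed by a convex program. On Euclidean space it also has a description by paths of least action \cite{BB00}. We ask how much of this can be obtained from couplings of density matrices.

Let $\Omega_n$, $n\ge2$, be the set of density matrices of order $n$. The swap $S$ splits $\C^n\otimes\C^n$ into the symmetric and antisymmetric subspaces $\cH_S$ and $\cH_A$, with projections $P_S=\frac12(\I+S)$ and $P_A=\frac12(\I-S)$. We call a cost matrix $C$ \emph{admissible} if $C\ge0$ and $\ker C=\cH_S$. The quantum transport cost is
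\begin{equation}\label{defT}
\rT_C(\rho,\sigma)=\min\{\tr CR:\ R\ge0,\ \tr_BR=\rho,\ \tr_AR=\sigma\}.
\end{equation}
The case $C^Q=P_A$ was considered in \cite{CHW19,FECZ,ZYYY22}. Cole, Eckstein, Friedland and \.Zyczkowski \cite{CEFZ} proved that the admissible matrices are exactly those for which $\rT_C$ is a semidistance. They also showed that
\begin{equation}\label{defW}
\cW_C(\rho,\sigma)=\inf\Big\{\sum_{k=1}^N\sqrt{\rT_C(\rho_{k-1},\rho_k)}:\ N\ge1,\ \rho_k\in\Omega_n,\ \rho_0=\rho,\ \rho_N=\sigma\Big\}
\end{equation}
is then a distance, which they named the induced quantum Wasserstein-2 distance. For qubits they proved $\cW_C=\sqrt{\rT_C}$. For general $C$ they saw no easy way to evaluate \eqref{defW}.

It is now known that the chains in \eqref{defW} cannot be avoided. Miller \cite{Mil26a} disproved the triangle inequality for $\sqrt{\rT_{C^Q}}$, conjectured in \cite{FECZ}. Gao, Ji and Yu \cite{GJY26} showed that it fails for every admissible $C$ once $n\ge3$. For $C^Q$ one recovers a distance by allowing only separable couplings \cite{Mil26b}. If all couplings are allowed, the natural object is $\cW_C$, the largest distance below $\sqrt{\rT_C}$.

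The problem \eqref{defW} is not convex, and its number of variables is not bounded. The comparison with the Bures distance in \cite{CEFZ} determines $\cW_C$ up to a factor $\sqrt{2\kappa}$, where $\kappa$ is the condition number of $C$ on $\cH_A$. This factor can be exponential in the input size, and we know of no better general estimate in the literature.

Our main tool is the following function of a matrix $\mu\ge0$ and a Hermitian matrix $X$:
\begin{equation}\label{defG}
G(\mu,X)=\min\{\tr CR:\ R\ge0,\ \tr_BP_SRP_S\le\mu,\ \tr_AR-\tr_BR=X\},
\end{equation}
with $\min\emptyset=\infty$. It is the cost of moving with velocity $X$ when the mass $\mu$ is available. Put
\begin{equation}\label{defL}
\cL_C(\rho,\sigma)^2=\inf_\gamma\int_0^1G\big(\gamma(t),\dot\gamma(t)\big)\,dt,
\end{equation}
where $\gamma$ runs over absolutely continuous paths in $\Omega_n$ from $\rho$ to $\sigma$. This is a convex problem. We show that $\cL_C$ is the length metric of $\cW_C$ and that
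\begin{equation}\label{pi2}
\cW_C\le\cL_C\le\frac\pi2\,\cW_C
\end{equation}
for every $n$ and every admissible $C$. We then approximate $\cL_C$ by a fully polynomial scheme. Thus every admissible cost matrix gives a geodesic distance that can be computed efficiently and has a jointly convex square.

The gap in \eqref{pi2} arises because one long step can be cheaper than any continuous motion. We show that a bounded number of long steps suffices to approximate $\cW_C$ to a given relative accuracy, with a bound independent of $n$ and $C$. This gives a polynomial-time approximation scheme for $\cW_C$. Placing the long steps optimally is NP-hard.

Distances defined by an action are well established for Markov chains \cite{Maa11} and for density matrices \cite{CM14,CGT16}; see the survey \cite{Bea25}. There one starts from a generator or a noncommutative gradient. Here the action is derived from the static problem \eqref{defT}.

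\subsection{An outline of the main results}
Section \ref{sec:prel} recalls what we need from \cite{CEFZ} and compares $G$ with $\rT_C$.

Section \ref{sec:dyn} proves the dynamical formula and \eqref{pi2} (Theorem \ref{thm:dyn}). The main estimate says that a chain of length $\ell$ whose steps have length at most $\delta$ can be replaced by a path of length at most $\ell+8\sqrt{\ell\delta}$.

Section \ref{sec:alg} treats rational input of bit size $s$. Theorem \ref{thm:L} computes $\cL_C$ with relative error $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$. Theorem \ref{thm:W} does the same for $\cW_C$ in time $f(\varepsilon)s^{O(1)}$. Both allow arbitrary states and arbitrary admissible $C$. Our $f$ is doubly exponential, so the second result is of theoretical interest.

Section \ref{sec:hard} shows that approximating $\cW_C$ with relative error $n^{-c}$ is NP-hard for some constant $c$ (Theorem \ref{thm:hard}). This holds for diagonal states and polynomially bounded data. The cost matrix varies with the instance, and we do not decide whether the problem is hard for the fixed cost $C^Q$.

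Appendix \ref{app} is independent of the rest. It gives a closed formula for $\rT_{C^Q}$ on commuting states in every dimension, and deduces the conjecture of \cite{CEFZ} on diagonal qutrits.

\section{Preliminary results}\label{sec:prel}
This section has three parts. We fix notation and quote known facts, we record the elementary properties of $G$, and we compare one step of a chain with motion along a segment.

\subsection{Notation and known facts}
Fix an admissible $C$ and write $\rT,\cW,\cL$ without the subscript. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive eigenvalues of $C$, and let $\kappa=\lambda_+/\lambda_-$. A \emph{chain} is a finite sequence $\rho_0,\ldots,\rho_N$ of states. Its $k$-th step has length $\sqrt{\rT(\rho_{k-1},\rho_k)}$. The \emph{length} of the chain is the sum of these numbers, and its \emph{mesh} is their maximum.

By \cite[Proposition 2.2, Theorems 6.1 and 6.3]{CEFZ}, the function $\rT$ is a continuous, jointly convex semidistance and $\cW$ is a distance. Every matrix $\sum_i\lambda_i|x_i\rangle\langle x_i|\ge0$, written in an orthonormal eigenbasis, has a coupling with itself of cost zero. It is $|\xi\rangle\langle\xi|$ with $\xi=\sum_i\sqrt{\lambda_i}\,x_i\otimes x_i$.

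Let $\mathrm B$ be the Bures distance. It satisfies $\mathrm B(\rho,\sigma)\ge\frac12\|\rho-\sigma\|_1$. By \cite[Corollary 2.7]{CEFZ}, which rests on \cite{ZYYY22}, we have $\frac14\mathrm B^2\le\rT_{C^Q}\le\frac12\mathrm B^2$. Since $\lambda_-C^Q\le C\le\lambda_+C^Q$, this gives $\cW\ge\frac12\sqrt{\lambda_-}\,\mathrm B$ and $\rT\le\frac12\lambda_+\mathrm B^2$. Hence
\begin{equation}\label{crude}
\tfrac14\sqrt{\lambda_-}\,\|\rho-\sigma\|_1\le\cW(\rho,\sigma)\le\sqrt{\rT(\rho,\sigma)}\le\sqrt{2\kappa}\;\cW(\rho,\sigma).
\end{equation}

\subsection{Some properties of $G$}
For $R\ge0$ put
\[
m(R)=\tr_BP_SRP_S,\qquad \partial R=\tr_AR-\tr_BR=-2\tr_B(P_SRP_A+P_ARP_S).
\]
The last equality follows from $\tr_AR=\tr_BSRS$. Note that $C=P_ACP_A$. So for $D=aP_S+bP_A$ with real $a,b$,
\begin{equation}\label{conj}
m(DRD)=a^2m(R),\qquad \partial(DRD)=ab\,\partial R,\qquad \tr CDRD=b^2\tr CR.
\end{equation}

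\begin{lemma}\label{lem:G}
The function $G$ is lower semicontinuous, jointly convex and nonincreasing in $\mu$. For $a>0$ and $b\ne0$ it satisfies $G(a\mu,bX)=\frac{b^2}{a}G(\mu,X)$. For a positive measure $\nu$ and integrable functions $\mu(u)\ge0$ and $X(u)$,
\begin{equation}\label{jensen}
G\Big(\int\mu\,d\nu,\int X\,d\nu\Big)\le\int G(\mu,X)\,d\nu .
\end{equation}
\end{lemma}
\begin{proof}
A feasible $R$ in \eqref{defG} satisfies
\begin{equation}\label{trR}
\tr R\le\tr\mu+\lambda_-^{-1}\tr CR.
\end{equation}
By compactness, a finite minimum is attained and $G$ is lower semicontinuous. Convexity and monotonicity hold because the constraints are linear. The scaling law follows from \eqref{conj}. In particular $G$ is positively homogeneous, so it is a supremum of linear functions. This gives \eqref{jensen}.
\end{proof}

A \emph{unit path of duration $\ell$} is an absolutely continuous map $\gamma:[0,\ell]\to\Omega_n$ with $G(\gamma,\dot\gamma)\le1$ almost everywhere. Suppose that a path on $[0,1]$ has $\ell_0=\int_0^1\sqrt{G(\gamma,\dot\gamma)}<\ell$. The change of time $t\mapsto\int_0^t\big(\sqrt{G(\gamma,\dot\gamma)}+\ell-\ell_0\big)$ turns it into a unit path of duration $\ell$. Together with the Cauchy--Schwarz inequality this gives
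\begin{equation}\label{Lforms}
\begin{aligned}
\cL(\rho,\sigma)&=\inf_\gamma\int_0^1\sqrt{G(\gamma,\dot\gamma)}\,dt\\
&=\inf\{\ell:\ \text{a unit path of duration $\ell$ joins $\rho$ to $\sigma$}\}.
\end{aligned}
\end{equation}
Thus $\cL$ is symmetric and satisfies the triangle inequality.

\subsection{Steps and segments}
Define
\begin{equation}\label{defhT}
\hT(\rho,\sigma)=\min\{\tr CR:\ R\ge0,\ m(R)\le\rho,\ m(R)\le\sigma,\ \partial R=\sigma-\rho\}.
\end{equation}
Then $\hT(\rho,\sigma)\le G(\mu,\sigma-\rho)$ whenever $0\le\mu\le\rho$ and $\mu\le\sigma$.

\begin{lemma}\label{lem:seg}
Let $\rho,\sigma\in\Omega_n$ and $\gamma(t)=(1-t)\rho+t\sigma$.
\begin{enumerate}[(a)]
\item For $0<t<1$ we have $4t(1-t)\,G(\gamma(t),\sigma-\rho)\le\rT(\rho,\sigma)$.
\item We have $\cL\le\frac\pi2\cW$, and both $\cL$ and $\cW$ are continuous.
\item Both $\cL(\rho,\sigma)$ and $\cW(\rho,\sigma)$ are at most $\hT(\rho,\sigma)^{1/2}$.
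\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $R$ be optimal in \eqref{defT}, so that $\partial R=\sigma-\rho$. Apply $\tr_B$ to the identity
\[
(1-t)R+tSRS-4t(1-t)P_SRP_S=\big((1-t)\I-tS\big)R\big((1-t)\I-tS\big)\ge0.
\]
We obtain $4t(1-t)m(R)\le\gamma(t)$. Now use the scaling law.

\noindent(b) Since $\int_0^1(4t(1-t))^{-1/2}dt=\pi/2$, part (a) gives $\cL\le\frac\pi2\sqrt\rT$. Summing along a chain gives $\cL\le\frac\pi2\cW$. Continuity follows from the triangle inequality and the continuity of $\rT$.

\noindent(c) Let $R$ be feasible in \eqref{defhT}. Then $m(R)\le\gamma(t)$ for all $t$, which proves the claim for $\cL$. For $\cW$ fix $\eta\in(0,1)$ and put
\[
\rho_k=(1-\eta)\gamma(k/N)+\eta\,\I/n,\qquad R_N=(1-\eta)\big(P_S+\tfrac1NP_A\big)R\big(P_S+\tfrac1NP_A\big).
\]
By \eqref{conj}, $\partial R_N=\rho_k-\rho_{k-1}$ and $\tr CR_N\le N^{-2}\tr CR$. As $N\to\infty$ we have $\tr_BR_N\to(1-\eta)m(R)$. So for large $N$ the matrix $\rho_{k-1}-\tr_BR_N$ is positive semidefinite for every $k\in[N]$. Adding its zero-cost self-coupling to $R_N$ gives a coupling of $\rho_{k-1}$ and $\rho_k$. Therefore $\cW(\rho_0,\rho_N)\le\sqrt{\tr CR}$. Let $\eta\to0$.
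\end{proof}

\section{A dynamical formula for the induced distance}\label{sec:dyn}
Our goal here is the following theorem.

\begin{theorem}\label{thm:dyn}
Let $C$ be admissible and let $\rho,\sigma\in\Omega_n$.
\begin{enumerate}[(a)]
\item We have $\cW\le\cL\le\frac\pi2\cW$.
\item If a chain of length $\ell$ and mesh at most $\delta$ joins $\rho$ to $\sigma$, then
\begin{equation}\label{chainineq}
\cL(\rho,\sigma)\le\ell+8\sqrt{\ell\delta}.
\end{equation}
\item For all $\ell>\cL(\rho,\sigma)$ and $\delta>0$, some chain of length at most $\ell$ and mesh at most $\delta$ joins $\rho$ to $\sigma$.
\item The number $\cL(\rho,\sigma)$ is the minimum length, in the metric $\cW$, of a continuous curve from $\rho$ to $\sigma$. In particular $\cL$ is a geodesic distance. Its square is jointly convex.
\end{enumerate}
\end{theorem}

\subsection{Averaging in time}
Mollifying a path is a standard way to use a convex action; see for instance \cite{DNS09}. We use an exponential kernel. It makes nearby states of the new path comparable as positive matrices, and this is why neither $n$ nor $\kappa$ enters the estimates.

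A \emph{route of duration $\ell$ and mesh $\delta$} consists of an absolutely continuous map $\gamma:[0,\ell]\to\Omega_n$, a measurable map $\mu:[0,\ell]\to\Omega_n$, and a partition of $[0,\ell]$ into intervals $I$ of length at most $\delta$, such that
\[
G(\mu,\dot\gamma)\le1\ \text{ almost everywhere},\qquad \int_I\mu=\int_I\gamma\ \text{ for each }I.
\]
There are two examples. A unit path, with $\mu=\gamma$, is a route of any positive mesh. A chain of length $\ell>0$ and mesh $\delta$ gives a route of duration $\ell$ and mesh $\delta$. For this, traverse each step affinely in a time equal to its length, let $\mu$ be the midpoint of the current step, and use Lemma \ref{lem:seg}(a) with $t=\frac12$.

Given a route and $w>0$, extend $\gamma$ to $\R$ by its end values and put
\[
\phi(t)=\frac1{2w}e^{-|t|/w},\qquad\tilde\gamma=\phi*\gamma:\R\to\Omega_n .
\]

\begin{lemma}\label{lem:avg}
If the interval $[t,t+h]$ is at distance $r\ge0$ from $[0,\ell]$, then
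\[
\hT\big(\tilde\gamma(t),\tilde\gamma(t+h)\big)\le h^2e^{(h+\delta-r)/w}.
\]
\end{lemma}
\begin{proof}
Put $\psi(u)=\frac1h\int_t^{t+h}\phi(s-u)\,ds$ and $\bar\mu=\int_0^\ell\psi\mu$. The increment $X=\tilde\gamma(t+h)-\tilde\gamma(t)$ equals $h\int_0^\ell\psi\dot\gamma$. By Lemma \ref{lem:G},
\[
G(\bar\mu,X)\le h^2\int_0^\ell\psi\le h^2e^{-r/w}.
\]
Let $a=e^{(h+\delta)/w}$ and $s\in\{t,t+h\}$. The function $\log\phi$ has Lipschitz constant $1/w$. Hence $\psi(u)\le a\,\phi(s-u')$ whenever $u,u'$ lie in one interval $I$ of the partition. It follows that
\[
\int_I\psi\mu\le\big(\max_I\psi\big)\int_I\gamma\le a\int_I\phi(s-u')\gamma(u')\,du'.
\]
Summing over $I$ gives $\bar\mu/a\le\tilde\gamma(s)$ for both values of $s$. So the left side in the lemma is at most $G(\bar\mu/a,X)=aG(\bar\mu,X)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dyn}}
Take a route from $\rho$ to $\sigma$. Apply Lemmas \ref{lem:avg} and \ref{lem:seg}(c) to the intervals $[jh,(j+1)h]$, $j\in\mathbb Z$, and sum. The state $\tilde\gamma(t)$ tends to $\rho$ as $t\to-\infty$ and to $\sigma$ as $t\to\infty$. Also
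\[
\int_\R e^{-\dist(t,[0,\ell])/2w}\,dt=\ell+4w.
\]
Letting $h\to0$ we obtain
\begin{equation}\label{master}
\max\big(\cW(\rho,\sigma),\cL(\rho,\sigma)\big)\le e^{\delta/2w}(\ell+4w).
\end{equation}

\noindent(a) Apply \eqref{master} to a unit path. Let $\delta\to0$ and then $w\to0$. By \eqref{Lforms}, $\cW\le\cL$. The other inequality is Lemma \ref{lem:seg}(b).

\noindent(b) We may assume $0<\delta\le\ell$. Put $x=\sqrt{\delta/\ell}$ and $w=x\ell$. The right side of \eqref{master} becomes $\ell e^{x/2}(1+4x)$. The convex function $e^{x/2}(1+4x)$ is at most $1+8x$ at $x=0$ and at $x=1$, hence on $[0,1]$.

\noindent(c) Cut a unit path of duration less than $\ell$ into $N\ge\ell/\delta$ equal pieces. By (a), the ends of each piece are joined by a chain of length at most $\ell/N$. Concatenate these chains.

\noindent(d) By (a), a unit path of duration $\ell$ has $\cW$-length at most $\ell$. Conversely, take a continuous curve of $\cW$-length less than $\ell$. Subdivide it finely and join consecutive points by nearly optimal chains. This gives chains of length at most $\ell$ and arbitrarily small mesh, so $\cL(\rho,\sigma)\le\ell$ by (b). Thus $\cL$ is the infimum of the $\cW$-lengths of curves. The infimum is attained by the Arzel\`a--Ascoli theorem, since $(\Omega_n,\cW)$ is compact. Convexity of $\cL^2$ follows from \eqref{defL} and convexity of $G$. \qed

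\section{Approximation by semidefinite programming}\label{sec:alg}
The input consists of an admissible $C$ and states $\rho,\sigma$, whose entries have rational real and imaginary parts. Let $s$ be its bit size, and let $0<\varepsilon<\frac12$. We prove two theorems.

\begin{theorem}\label{thm:L}
For each integer $K\ge2$ there is an explicit semidefinite program, with $O(K^2+K\log\kappa)$ matrix variables of order at most $n^2$, whose value $V_K(\rho,\sigma)$ satisfies
\begin{equation}\label{VK}
\cL\le\sqrt{V_K}\le(1+10/K)\,\cL .
\end{equation}
The distance $\cL(\rho,\sigma)$ can be computed with relative error $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:W}
The distance $\cW(\rho,\sigma)$ can be computed with relative error $\varepsilon$ in time $f(\varepsilon)s^{O(1)}$. The exponent is an absolute constant, and $f(\varepsilon)=\exp\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$.
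\end{theorem}

\subsection{The program for $\cL$}
Let $q=\lceil\log(3\kappa K^2)\rceil$, or any larger integer, and let $J=Kq$. For $-J\le j<K^2+J$ put
\[
r_j=\max(0,\,-j-1,\,j-K^2),\qquad t_j=K^{-2}\Big(1+\frac1{2K}\Big)^{-r_j}.
\]
Summing two geometric series gives $\Sigma:=2/K+\sum_jt_j\le1+7/K$. Define
\begin{equation}\label{defV}
V_K(\rho,\sigma)=\Sigma\cdot\min\Big\{3K\,\rT(\rho,\rho_{-J})+\sum_j\frac{\hT(\rho_j,\rho_{j+1})}{t_j}+3K\,\rT(\rho_{K^2+J},\sigma)\Big\},
\end{equation}
where the minimum is over the states $\rho_{-J},\ldots,\rho_{K^2+J}$. After inserting \eqref{defT} and \eqref{defhT}, this is one semidefinite program. Its constraints are also linear in $\rho$ and $\sigma$.

We prove \eqref{VK}. Lemma \ref{lem:seg} gives $\cL^2\le3\rT$ and $\cL^2\le\hT$. The Cauchy--Schwarz and triangle inequalities then give $V_K\ge\cL^2$.

For the upper bound take a unit path $\gamma$ of duration $\ell$ from $\rho$ to $\sigma$. Put $w=\ell/K$, $h=\ell/K^2$ and $\rho_j=\tilde\gamma(jh)$. Lemma \ref{lem:avg}, with $\delta\to0$, gives
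\[
\hT(\rho_j,\rho_{j+1})\le h^2e^{(1-r_j)/K}\le e^{1/K}\ell^2t_j^2 .
\]
The cost $\rT(\rho,\gamma(u))$ vanishes for $u\le0$. It never exceeds $2\kappa\ell^2$, by \eqref{crude} and Theorem \ref{thm:dyn}(a). By convexity,
\[
\rT(\rho,\rho_{-J})\le2\kappa\ell^2\int_0^\infty\phi(Jh+u)\,du=\kappa\ell^2e^{-q}\le\frac{\ell^2}{3K^2}.
\]
The other end is treated in the same way. Hence $V_K\le e^{1/K}\Sigma^2\ell^2$. Finally, $e^{1/2K}(1+7/K)\le1+10/K$ for $K\ge2$. This proves \eqref{VK}.

\subsection{Paths with few jumps}
For $M\ge1$ define
\[
\cW^{(M)}(\rho,\sigma)=\min\sum_{i=1}^M\Big(\cL(\rho_{2i-2},\rho_{2i-1})+\sqrt{\rT(\rho_{2i-1},\rho_{2i})}\Big),
\]
where the minimum is over states with $\rho_0=\rho$ and $\rho_{2M}=\sigma$.

\begin{proposition}\label{prop:jumps}
Let $K\ge2$ be an integer and $M=K^{2K}$. For every $n$ and every admissible $C$,
\[
\cW\le\cW^{(M)}\le(1+13/K)\,\cW.
\]
\end{proposition}
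\begin{proof}
The first inequality follows from Theorem \ref{thm:dyn}(a). For the second we isolate a range of step lengths of small total weight, a common device in approximation schemes.

Take a chain of length $\ell>0$. The ranges $(K^{-2j-2}\ell,K^{-2j}\ell]$, $0\le j<K$, are disjoint. So for some $j$ the steps with length in the $j$-th range have total length at most $\ell/K$. Put $\delta=K^{-2j-2}\ell$. By Theorem \ref{thm:dyn}(a) and (c), each of these steps can be replaced by a chain of mesh at most $\delta$ and at most twice its length. The new chain has length at most $(1+1/K)\ell$.

Fewer than $K^{2j}$ steps are longer than $K^{-2j}\ell$. Keep them as jumps. They divide the remaining steps into at most $K^{2j}$ chains of mesh at most $\delta$, with lengths $\ell_i$. Replace each $\ell_i$ by the $\cL$-distance between the ends of that chain. By \eqref{chainineq}, the total increases by at most
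\[
8\sum_i\sqrt{\ell_i\delta}\le8\sqrt{K^{2j}\cdot2\ell\cdot\delta}\le12\ell/K .
\]
After padding with trivial pieces we get $\cW^{(M)}\le(1+13/K)\ell$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:L} and \ref{thm:W}}
Assume $\rho\ne\sigma$. Let $M=K^{2K}$ and $A=2M(K+1)$. For positive integers $a_1,\ldots,a_{2M}$ with sum at most $A$, put
\begin{equation}\label{defU}
U(a)=A\cdot\min\sum_{i=1}^M\Big(\frac{V_K(\rho_{2i-2},\rho_{2i-1})}{a_{2i-1}}+\frac{\rT(\rho_{2i-1},\rho_{2i})}{a_{2i}}\Big),
\end{equation}
again with $\rho_0=\rho$ and $\rho_{2M}=\sigma$. Each $U(a)$ is a semidefinite program, and there are at most $2^A$ of them. By the Cauchy--Schwarz inequality, $U(a)\ge\cW^2$.

Conversely, take optimal states for $\cW^{(M)}$. Let $l_1,\ldots,l_{2M}$ be the square roots of the numerators in \eqref{defU} at these states, and let $l=\sum l_i$. The choice $a_i=\lfloor2MKl_i/l\rfloor+1$ is allowed and gives $U(a)\le(1+1/K)l^2$. By \eqref{VK} and Proposition \ref{prop:jumps},
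\[
\cW\le\min_a\sqrt{U(a)}\le(1+1/K)(1+10/K)(1+13/K)\,\cW .
\]
Take $K$ of order $1/\varepsilon$. It remains to solve \eqref{defV} and \eqref{defU} in polynomial time.

We use the ellipsoid method \cite{GLS}. Suppose that the feasible set of a rational semidefinite program lies between two concentric balls in the affine space defined by its equations, with given rational centre and radii. Then its value can be found within $\zeta$ in time polynomial in the size of these data and $\log(1/\zeta)$.

The numbers $\lambda_\pm$ and $\|\rho-\sigma\|_1$ lie between $2^{-s^{O(1)}}$ and $2^{s^{O(1)}}$. So we may take $q=s^{O(1)}+O(\log K)$. By \eqref{crude}, an additive error $\varepsilon2^{-s^{O(1)}}$ suffices. Replace $\rho$ by $(1-\eta)\rho+\eta\I/n$, and likewise $\sigma$. By convexity of $\rT$, this changes $\cW$ and $\cL$ by at most $\pi\sqrt{\eta\lambda_+}$. The change is negligible for a suitable $\eta=\varepsilon^22^{-s^{O(1)}}$.

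Both programs begin and end with a term $\rT$. Set every intermediate state equal to $\I/n$. Use the product coupling in each term $\rT$, and $R=\I/(2n^2)$ in each term $\hT$. The latter has $\partial R=0$ and $m(R)\le\I/(2n)$. This point satisfies all matrix inequalities with margin at least $\eta/(2n^2)$.

Add the constraint that the objective exceeds its value at this point by at most $1$. Every term $\tr CR$ has coefficient at least $1$ in the objective, so \eqref{trR} bounds all variables. We obtain the two balls, with data of size polynomial in $s$, $\log(1/\varepsilon)$ and the size of the program. This proves both theorems. \qed

\section{Hardness for diagonal density matrices}\label{sec:hard}
Following \cite{CEFZ}, for weights $e_{ab}>0$ consider the admissible matrix
\[
C^Q_E=\sum_{a<b}e_{ab}|\psi^-_{ab}\rangle\langle\psi^-_{ab}|,\qquad|\psi^-_{ab}\rangle=\tfrac1{\sqrt2}\big(|a\rangle|b\rangle-|b\rangle|a\rangle\big).
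\]
This section is devoted to the following result.

\begin{theorem}\label{thm:hard}
There is a constant $c$ for which the following problem is NP-hard. Given integers $1\le e_{ab}\le n^c$, and positive rational probability vectors $p,q\in\R^n$ with a common denominator at most $n^c$, compute $\cW_{C^Q_E}(\diag p,\diag q)$ with relative error $n^{-c}$.

Consequently, unless $\mathrm P=\mathrm{NP}$, the function $f$ in Theorem \ref{thm:W} cannot be replaced by a polynomial in $1/\varepsilon$.
\end{theorem}

We reduce from the NP-hard problem of finding the independence number of a graph \cite{GJ79}. The instance is a union of small transport problems that must share one time schedule. Some of them gain from a long step centred at a prescribed time. Others gain from a break between steps at a prescribed time.

\subsection{Diagonal chains as flows}
Deleting the off-diagonal entries of two states does not increase $\rT_{C^Q_E}$ \cite[Lemma 4.1]{CEFZ}. So it suffices to consider diagonal chains. For diagonal states,
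\begin{equation}\label{diagT}
\rT_{C^Q_E}(\diag p,\diag q)=\frac12\min_{x\in\Gamma^{cl}(p,q)}\sum_{a<b}e_{ab}\big(\sqrt{x_{ab}}-\sqrt{x_{ba}}\big)^2;
\end{equation}
see \cite[Theorem 4.3 and Remark 4.4]{CEFZ}. Indeed, a coupling $R$ with diagonal $x$ has $\langle\psi^-_{ab}|R|\psi^-_{ab}\rangle\ge\frac12(\sqrt{x_{ab}}-\sqrt{x_{ba}})^2$, and the coupling of \cite[Lemma 4.2(a)]{CEFZ} gives equality.

We call the indices \emph{sites}, and we allow mass vectors of any fixed total $Z$. In terms of the flux $J_{ab}=x_{ab}-x_{ba}$ and the mean $\mu_{ab}=\frac12(x_{ab}+x_{ba})$, the constraints on a step from $p$ to $q$ are
\begin{equation}\label{flow}
q_a-p_a=\sum_bJ_{ba},\qquad|J_{ab}|\le2\mu_{ab},\qquad\sum_{b\ne a}\mu_{ab}\le\frac{p_a+q_a}2 .
\end{equation}
The square in \eqref{diagT} equals $2\mu-\sqrt{4\mu^2-J^2}$. With the convention $0/0=0$,
\begin{equation}\label{paircost}
\frac{J^2}{4\mu}\le2\mu-\sqrt{4\mu^2-J^2}\le\frac{J^2}{4\mu}\Big(1+\frac{J^2}{4\mu^2}\Big).
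\end{equation}

Fix $L>0$. A \emph{timed chain} consists of \emph{nodes} $0=t_0<\cdots<t_N=L$, a mass vector at each node, and a solution of \eqref{flow} for each step. Its \emph{energy} is the sum over the steps of
\[
\frac1{t_k-t_{k-1}}\sum_{a<b}e_{ab}\Big(2\mu_{ab}-\sqrt{4\mu_{ab}^2-J_{ab}^2}\Big).
\]
Let $\cE$ be the infimum of the energy for given end vectors $p,q$. Optimizing the durations by the Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
L\,\cE=2Z\;\cW(\diag p/Z,\diag q/Z)^2 .
\end{equation}

For $t\in[t_{k-1},t_k]$ put
\[
\tau(t)=\tfrac12(t_{k-1}+t_k),\quad d(t)=\min(t-t_{k-1},t_k-t),\quad Q(t)=(t-t_{k-1})(t_k-t).
\]
At a node either adjacent step may be used. The function $d$ is the distance to the nearest node, and $Q\ge d^2$. Replacing $t$ by $\tau(t)$ does not change the integral of an affine function over a step. Computing on the step that contains $\theta\in[0,L]$, we find
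\begin{equation}\label{midpoint}
\int_0^L2(\theta-\tau)_+\,dt=\theta^2-d(\theta)^2,\qquad\int_0^L|\tau-\theta|\,dt=\int_0^L|t-\theta|\,dt-d(\theta)^2 .
\end{equation}

\subsection{The instance}
Take a graph on $[v]$, $v\ge2$, with independence number $\alpha$. Let $\theta_i/4$ be the integer whose ternary digits are the binary digits of $i$. This classical sequence \cite{ET36} is increasing and polynomially bounded, and $\theta_i+\theta_k=2\theta_j$ holds only for $i=j=k$. Put
\[
L=2\theta_v+2,\qquad\Lambda=3L+4,\qquad g=\frac1{32v^2}.
\]
Let $1/\eta$ be an integer, to be chosen as a sufficiently large polynomial in $v$. \emph{In the rest of this section, the constants in $O(\cdot)$ are bounded by fixed polynomials in $v$. They do not depend on $\eta$ or on the timed chain.}

We use three kinds of gadgets. Each has a weight $w$, its own sites, and some distinguished pairs of sites called \emph{links}.

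A \emph{pair at $\theta$} has two sites of initial masses $1+\eta\theta$ and $1-\eta\theta$, joined by a link with $e_{ab}=4w$. The final masses arise by moving the amount $\eta L$ from the first site to the second. For a pair put $\nu=1$ and $A=\int_0^L|t-\theta|\,dt$.

A \emph{star} has a centre of initial mass $\nu$ and leaves indexed by $r$. It is specified by rates $\beta_r$ and by functions $s^0_r\ge0$ on $[0,L]$ with $\sum_rs_r^0=\nu$. Leaf $r$ is linked to the centre with $e_{ab}=4w/\beta_r^2$. The final masses arise by moving the signed amount $\eta\beta_r\int s_r^0$ from leaf $r$ to the centre. Put $A=-\int_0^L(L-t)\sum_r\beta_rs^0_r\,dt$. There are two kinds of stars.
\begin{itemize}
\item A \emph{2-star at $\theta$} has $\nu=1$, initial leaf masses $3,3$, and
\[
\beta=(1,-1),\qquad s^0=(1_{t<\theta},\,1_{t\ge\theta}).
\]
\item A \emph{3-star at $x<y<z$}, where $x+z=2y$, has $\nu=2$, initial leaf masses $3,\ 1+4\eta L,\ 3$, and
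\begin{equation}\label{s3}
\beta=(3,1,-1),\qquad s^0=(1_{t<x}+1_{t<y},\ 1_{x\le t<z},\ 1_{t\ge y}+1_{t\ge z}).
\end{equation}
\end{itemize}

For each vertex $i$ take 2-stars of weight $\Lambda$ at $\theta_i-1$ and at $\theta_i$, a pair of weight $\Lambda+1$ at $\theta_i-1$, and a pair of weight $\Lambda+1+g$ at $\theta_i$. For each edge $\{i,j\}$ with $i<j$ take a 3-star of weight $1$ at
\[
x=\theta_i+1-2g,\qquad y=\theta_j+1-2g,\qquad z=2\theta_j-\theta_i+1-2g .
\]
Put $e_{ab}=\eta^{-4}$ whenever $\{a,b\}$ is not a link.

Given a timed chain between the initial and final masses, define the \emph{excess} $\Phi$ of a gadget by writing the energy spent on its links as
\[
w\eta^2\big(\nu L+\eta A+\eta\Phi\big).
\]
The following notation is used in both lemmas below. On the $k$-th step write the flux from leaf $r$ to the centre as $\eta\beta_rs_r(t_k-t_{k-1})$, and let $\mu_r$ be the mean on this link. This defines step functions $s_r,\mu_r$ on $[0,L]$. For a pair use one link with $\beta=1$. Put $Y(t)=\int_0^t\sum_r\beta_rs_r$, which is affine on each step.

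\subsection{The energy of a gadget}
\begin{lemma}\label{lem:up}
Fix the nodes. Suppose that for each 3-star there is a number $h$, $|h|\le1$, such that $x+h$, $y-h$, $z+h$ are nodes. Then there is a timed chain that uses only links and has the following excesses, up to $O(\eta)$: $-d(\theta)^2$ for a pair, $Q(\theta)$ for a 2-star, and $4h^2$ for a 3-star.
\end{lemma}
\begin{proof}
For a pair take $s=1$ and $\mu=1-\eta|\tau-\theta|$. Then \eqref{flow} holds, and \eqref{paircost} and \eqref{midpoint} give the claim.

For a 2-star let $s$ be the average of $s^0$ over each step. For a 3-star let $s$ be given by \eqref{s3} with $x+h,y-h,z+h$ in place of $x,y,z$. In both cases $\int s_r=\int s^0_r$ and $\sum_rs_r=\nu$. Put $\mu_r=s_r(1+\eta Y(\tau)/\nu)$.

The last constraint in \eqref{flow} holds with equality at the centre. At the second leaf of a 3-star it holds because $\mu_2\le1+3\eta L$ and this leaf loses at most $\eta L$. At the other leaves it holds for small $\eta$. Also $|J|=O(\eta)\mu$ on every link. By \eqref{paircost} the energy of the star is
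\[
w\eta^2\Big(\nu L-\eta\int_0^LY+O(\eta^2)\Big).
\]
Since $\int Y=\int(L-t)\sum\beta_rs_r$, the excess is $\int t\sum_r\beta_r(s_r-s_r^0)\,dt+O(\eta)$. For a 2-star this integral is $Q(\theta)$. For a 3-star it is the change of $x^2+2y^2+z^2$, which is $2h(x-2y+z)+4h^2=4h^2$.
\end{proof}

\begin{lemma}\label{lem:low}
For every timed chain of energy $O(\eta^2)$, the following inequalities hold up to $O(\eta)$.
\begin{enumerate}[(a)]
\item A pair has $\Phi\ge-d(\theta)^2$.
\item A 2-star has $\Phi\ge Q(\theta)$.
\item A 3-star has $\Phi\ge d(x-h)^2+2d(y-h/2)^2-\frac32h^2$ for every $h\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{paircost} and the Cauchy--Schwarz inequality, the sum of $|J_{ab}|$ over all steps and all $a<b$ with $e_{ab}\ge e_0$ is at most $(2ZL\cdot\text{energy}/e_0)^{1/2}$. All $e_{ab}$ are at least $4/9$. Hence the total flux is $O(\eta)$, and the total flux outside the links is $O(\eta^3)$.

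It follows that every mass stays within $O(\eta)$ of its initial value and that $Y=O(1)$. It also follows that $\int s_r=\int s^0_r+O(\eta^2)$ for a star and $\int s=L+O(\eta^2)$ for a pair. The energy of a gadget is at least $w\eta^2\int\sum_rs_r^2/\mu_r$.

\smallskip\noindent(a) By \eqref{flow}, $\mu\le1-\eta|Y(\tau)-\theta|+O(\eta^3)$. The energy bound gives $\int s^2=O(1)$. Using $1/\mu\ge2-\mu$ we get
\[
\int\frac{s^2}\mu\ge\int s^2+\eta\int s^2\,|Y(\tau)-\theta|-O(\eta^3).
\]
Let $\Delta=\|s-1\|_{L^2}$. Then $\int s^2=L+\Delta^2+O(\eta^2)$ and $|Y(\tau)-\tau|\le\sqrt L\,\Delta$. Also $s^2\ge1-2|s-1|$. So the right side is at least
\[
L+\eta\int|\tau-\theta|+\Delta^2-O(\eta\Delta)-O(\eta^2)\ge L+\eta\int|\tau-\theta|-O(\eta^2).
\]
Now apply \eqref{midpoint}.

\smallskip
For a star, choose affine functions $f_r$ of slope $-\beta_r$ with $0\le f_r\le O(1)$ on $[0,L]$. Apply $s^2/\mu\ge2\lambda s-\lambda^2\mu$ with $\lambda_r=1+\frac\eta2f_r(\tau)$. Since $f_r(\tau)=f_r(L)+\beta_r(L-\tau)$,
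\[
\int\sum_r2\lambda_rs_r=2\nu L+\eta\sum_rf_r(L)\int s_r^0+\eta\int Y+O(\eta^2).
\]
At the centre, \eqref{flow} gives $\sum_r\mu_r\le\nu+\eta Y(\tau)+O(\eta^3)$. Therefore
\[
\int\sum_r\lambda_r^2\mu_r\le\nu L+\eta\int Y+\eta\int\sum_rf_r(\tau)\mu_r+O(\eta^2).
\]
Subtract, and note that $\sum_rf_r(L)\int s^0_r=A+\int\sum_rf_rs_r^0$. We obtain
\begin{equation}\label{dualstar}
\Phi\ge\int_0^L\sum_r\big(f_r(t)s_r^0(t)-f_r(\tau(t))\mu_r(t)\big)\,dt-O(\eta).
\end{equation}
Below we prescribe only the differences of the $f_r$; a common constant makes them nonnegative. By \eqref{midpoint}, for $\xi,\theta\in[0,L]$,
\begin{equation}\label{defD}
D(\xi,\theta):=\int_0^\theta2(\xi-t)\,dt-\int_0^L2(\xi-\tau)_+\,dt=d(\xi)^2-(\xi-\theta)^2 .
\end{equation}

\noindent(b) Take $f_1-f_2=2(\xi-t)$. Then $\sum f_rs^0_r=f_2+2(\xi-t)1_{t<\theta}$. Since $\mu_1+\mu_2\le1+O(\eta)$,
\[
\sum_rf_r(\tau)\mu_r\le f_2(\tau)+2(\xi-\tau)_++O(\eta).
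\]
So \eqref{dualstar} gives $\Phi\ge D(\xi,\theta)-O(\eta)$. For $\xi=\tau(\theta)$ we have $D(\xi,\theta)=Q(\theta)$.

\smallskip\noindent(c) Put $x'=x-h$ and $y'=y-h/2$, so that $x'+z=2y'$. Take $f_1-f_2=2(x'-t)$ and $f_2-f_3=2(z-t)$. Then $f_1-f_3=4(y'-t)$, and
\[
\sum_rf_rs^0_r=2f_3+2(x'-t)1_{t<x}+4(y'-t)1_{t<y}+2(z-t)1_{t<z}.
\]
We have $\sum_r\mu_r\le2+O(\eta)$ and $\mu_2\le1+O(\eta)$. Hence, with all $f_r$ evaluated at $\tau$,
\begin{align*}
\sum_rf_r\mu_r&\le\max(f_1,f_2,f_3)+\max(f_1,f_3)+O(\eta)\\
&\le2f_3+2(x'-\tau)_++4(y'-\tau)_++2(z-\tau)_++O(\eta).
\end{align*}
So \eqref{dualstar} gives $\Phi\ge D(x',x)+2D(y',y)+D(z,z)-O(\eta)$. The claim follows from \eqref{defD} and $D(z,z)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
Let $A_0=L\sum w\nu$ and $A_1=\sum wA$, with sums over all gadgets. These are explicit rational numbers. We claim that
\begin{equation}\label{gap}
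-g\alpha-O(\eta)\le\frac{\cE-\eta^2A_0}{\eta^3}-A_1+v\le-g\alpha+\frac g2+O(\eta).
\end{equation}

\emph{Upper bound.} Let $I$ be an independent set of size $\alpha$. For $i\in I$ make $[\theta_i-1,\theta_i+1]$ a single step. For $i\notin I$ make $[\theta_i-2,\theta_i]$ a single step. For an edge $\{i,j\}$, $i<j$, put $h=2g$ if $i\in I$, put $h=-2g$ if $j\in I$, and put $h=0$ otherwise. Add $x+h$, $y-h$, $z+h$ as nodes, together with $0$ and $L$.

None of these nodes lies inside a prescribed step. The point $x+h$ lies in $[\theta_i,\theta_i+1]$, and it equals $\theta_i+1$ when $i\in I$. The same holds for $y-h$ and $j$. The point $z+h$ lies in $[\theta',\theta'+1]$, where $\theta'=2\theta_j-\theta_i$ is a multiple of $4$ different from every $\theta_k$.

Apply Lemma \ref{lem:up}. Up to $O(\eta)$, the sum of $w\Phi$ over the four gadgets of vertex $i$ is $-1-g$ if $i\in I$, and $-1$ otherwise. Each edge contributes at most $16g^2$, and $16v^2g^2=g/2$. This proves the upper bound. It also shows that $\cE=O(\eta^2)$.

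\smallskip
\emph{Lower bound.} Take any timed chain of energy $O(\eta^2)$, and put
\[
I=\{i\in[v]:\ d(\theta_i)\ge1-g\}.
\]
Fix a vertex $i$. Write $d_+=d(\theta_i)$, $d_-=d(\theta_i-1)$ and
\[
H=Q(\theta_i)-d_+^2+Q(\theta_i-1)-d_-^2\ge0.
\]
By Lemma \ref{lem:low}, the sum of $w\Phi$ over its four gadgets is at least $\Psi-1-O(\eta)$, where
\[
\Psi=\Lambda H+1-(1+g)d_+^2-d_-^2 .
\]
We show that $\Psi\ge-g$ always, and that $\Psi\ge0$ if $i\notin I$.

Suppose first that $[\theta_i-1,\theta_i]$ contains a node. Then $d_-\le1-d_+$, so $\Psi\ge2d_+(1-d_+)-gd_+^2$. Both assertions follow.

Otherwise both points lie inside one step. Let $u=\min(d_+,d_-)\le L$. One of the two points is at distance $u$ from one end of the step and at least $u+1$ from the other end. Hence $H\ge u$. Also $\max(d_+,d_-)\le u+1$. Therefore
\[
\Psi\ge\Lambda u+1-(1+g)(u+1)^2-u^2=u\big(\Lambda-(2+g)u-2-2g\big)-g\ge-g.
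\]
If $d_+=u$, the same computation with the two coefficients exchanged gives $\Psi\ge0$. If $d_-=u$ and $i\notin I$, then $(1+g)d_+^2\le1$, so $\Psi\ge\Lambda u-u^2\ge0$. This proves both assertions.

By Lemma \ref{lem:low}(c) with $h=0$, every 3-star has $\Phi\ge-O(\eta)$. Suppose that both ends $i,j$ of its edge lie in $I$, and take $h=1-2g$. Then $x-h=\theta_i$ and $y-h/2=\theta_j+\frac12-g$. Hence $d(x-h)\ge1-g$ and $d(y-h/2)\ge\frac12$. Up to $O(\eta)$,
\[
\Phi\ge(1-g)^2+\tfrac12-\tfrac32(1-2g)^2=4g-5g^2\ge g .
\]
Let $e(I)$ be the number of edges inside $I$. Removing one end of each such edge leaves an independent set, so $|I|-e(I)\le\alpha$. Altogether
\[
\sum w\Phi\ge-v-g|I|+g\,e(I)-O(\eta)\ge-v-g\alpha-O(\eta).
\]
The energy outside the links is nonnegative, so \eqref{gap} follows.

\smallskip
Choose $1/\eta$ polynomial in $v$ and so large that the error terms in \eqref{gap} are at most $g/10$. Then knowing $\cE$ within $g\eta^3/10$ determines the integer $\alpha$. By \eqref{energy}, it suffices to know $\cW$ with a relative error that is an inverse polynomial in $v$.

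The number $n$ of sites is at least $v$ and is polynomial in $v$. All initial and final masses are positive multiples of $g\eta$, so after normalization they have a polynomially bounded common denominator. Multiplying all $e_{ab}$ by $9/g$ makes them polynomially bounded integers and multiplies $\cW$ by a known factor. This completes the reduction. \qed

\appendix
\section{Commuting states in arbitrary dimension}\label{app}
In \cite{CEFZ} the cost $\rT_{C^Q}$ is found for qubits and for several families of diagonal states. Here we find it for all commuting pairs. By unitary invariance we may take them to be $\diag p$ and $\diag q$.

Omit the indices with $p_a=q_a=0$, and order the others so that $q_a/p_a\in[0,\infty]$ is nonincreasing. Put $s_k=p_1+\cdots+p_k$ and $t_k=q_1+\cdots+q_k$, starting from $k=0$.

\begin{theorem}\label{thm:comm}
Consider the convex hull of all the points $(s_k,t_k)$ and $(1-t_k,1-s_k)$. Let $(u_1,v_1),\ldots,(u_N,v_N)$ be the edge vectors of its upper boundary, traversed from $(0,0)$ to $(1,1)$ and including a vertical edge if there is one. Then
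\[
\rT_{C^Q}(\diag p,\diag q)=\frac12\Big(1-\sum_{l=1}^N\sqrt{u_lv_l}\Big).
\]
\end{theorem}

The proof uses Blackwell's comparison of pairs of distributions. For probability vectors $u,v$ of equal length let
\[
\mathcal Z(u,v)=\Big\{\sum_lc_l(u_l,v_l):\ 0\le c_l\le1\Big\}\subset\R^2.
\]
Blackwell's theorem \cite{Bla53} states that $\mathcal Z(p,q)\subseteq\mathcal Z(u,v)$ if and only if $Mu=p$ and $Mv=q$ for some column-stochastic matrix $M$. In that case the Cauchy--Schwarz inequality gives
\begin{equation}\label{bhatt}
\sum_l\sqrt{u_lv_l}\le\sum_a\sqrt{p_aq_a}.
\end{equation}
Taking a convex hull to obtain a least upper bound in this order is known \cite{BR14}, and the same symmetrization is used in differential privacy \cite{DRS22}.

\begin{proof}
By \eqref{diagT}, $1-2\rT_{C^Q}$ is the maximum of $\sum_{a,b}\sqrt{x_{ab}x_{ba}}$ over $\Gamma^{cl}(p,q)$.

The upper boundaries of $\mathcal Z(p,q)$ and $\mathcal Z(q,p)$ are the polygonal lines through the two families of points in the theorem. Both polygons are centrally symmetric about $(\frac12,\frac12)$. So the convex hull of their union is $\mathcal Z(u,v)$. The reflection $(s,t)\mapsto(1-t,1-s)$ reverses its upper boundary. Hence $v_l=u_{l^*}$, where $l^*=N+1-l$.

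Let $x\in\Gamma^{cl}(p,q)$. Row sums map the pair $(x,x^\top)$ to $(p,q)$, and column sums map it to $(q,p)$. Thus the convex set $\mathcal Z(x,x^\top)$ contains $\mathcal Z(u,v)$. By \eqref{bhatt}, $\sum\sqrt{x_{ab}x_{ba}}\le\sum\sqrt{u_lv_l}$.

Conversely, choose a column-stochastic $M$ with $Mu=p$ and $Mv=q$, and put
\begin{equation}\label{optx}
x_{ab}=\sum_lu_lM_{al}M_{bl^*}.
\end{equation}
Then $x\in\Gamma^{cl}(p,q)$ and $x_{ba}=\sum_lv_lM_{al}M_{bl^*}$. So one stochastic matrix maps $(u,v)$ to $(x,x^\top)$, and \eqref{bhatt} gives the opposite inequality.
\end{proof}

\begin{corollary}
As conjectured in \cite[Appendix C]{CEFZ}, every pair of diagonal qutrit states falls, after relabelling, under one of the four cases of \cite[Theorem C.1]{CEFZ}.
\end{corollary}
\begin{proof}
Let $O$ be the set of the remaining pairs $(p,q)$. By \cite[Proposition C.2 and its proof]{CEFZ}, the set $O$ is open, and on $O$ every minimizer in \eqref{diagT} for $C^Q$ has zero diagonal.

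If $N$ is odd, the term with $l=l^*$ gives the minimizer \eqref{optx} a positive trace. So $N$ is even on $O$. The middle vertex of the upper boundary then lies on the line $s+t=1$. This means that $\sum_{a\in I}(p_a+q_a)=1$ for some nonempty proper subset $I$ of $[3]$. Hence the open set $O$ lies in finitely many proper hyperplane sections, and it is empty.
\end{proof}

\end{document}
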